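\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Admissibility of Residual-Based\\
Step-down Procedures Under Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the simultaneous two-sided testing of the coordinates
of a normal mean vector whose covariance matrix is known and positive
definite. By a theorem of Ghosh and Chakrabarti, their Bayesian Step Down
procedure is admissible under the vector of $0$--$1$ losses, and so is every
step-down procedure whose statistics are non-decreasing functions of absolute
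regression residuals. The existing proofs compare the rejection paths and
stopping stages at different sample points and then appeal to a theorem of
Matthes and Truax. We replace these comparisons by a single recursion, which
exhibits each section of an acceptance region as an intersection of intervals.
We replace the appeal to Matthes and Truax by integration against a quadratic
polynomial. The only statistical result quoted is the completeness of the
normal location family. The proof does not need strict monotonicity. It also
shows that a competitor which does as well in some neighborhood of the global
null must agree with the procedure almost everywhere.
\end{abstract}

\tableofcontents

\section{Introduction}

Procedures for testing many hypotheses at once are usually judged by whether
they control an overall error rate, such as the false discovery rate of
\citet{BH1995}. A good deal is now known about such control for correlated
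test statistics; see, for instance, \citet{BY2001} and \citet{FL2022}. Control
of an error rate does not, however, prevent a procedure from being uniformly
improvable. \citet{CS2008} found that, for correlated normal observations and
two-sided alternatives, the familiar stepwise methods based on marginal
$p$-values can be improved in both their type I and their type II error
probabilities.

This led \citet{CSX2009} to the Maximum Residual Down (MRD) method, which
ranks the hypotheses still under test by regression residuals. They proved it
admissible by showing that the acceptance region of each induced test meets
every line of a certain direction in an interval. This property suffices by a
theorem of \citet{MT1967}; see \citet{CS2012} for its role in other problems.
\citet{GC2015} introduced the Bayesian Step Down (BSD) procedure, which ranks
the hypotheses by posterior odds. Their main result (their Theorems 3.2 and
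3.3) is the admissibility of this procedure and, more generally, of any
step-down procedure whose statistics are non-decreasing functions of the
absolute residuals.

Their proof quotes the Matthes--Truax theorem and the residual shift formulas
of \citet{CSX2009}, and then compares the runs of the procedure at an
acceptance point and at a rejection point. One lemma matches the indices
rejected in the two runs. A second orders the stages at which the runs decide
the hypothesis in question. A third tracks the sign of a residual and derives
a contradiction from a run at a further point, the first stage being treated
as a separate case. The most recent treatment we know of is that of
\citet{GC2026a}, on which \citet{GC2026b} relies. It assumes strictly
increasing functions, and again proceeds through the shift formulas, path
invariance, the comparison of stopping stages and the Matthes--Truax theorem.

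We keep the plan of \citet{CSX2009}, which is to pass through intervals, and
simplify both of its halves. \emph{Firstly}, we never compare runs. We look at
a single step, and observe that along the relevant line it has only one
possible outcome other than rejection of the hypothesis in question. The
interval property follows at once by induction, with no reference to stopping
stages or to the signs and slopes of residuals. This recursion is the main
simplification. \emph{Secondly}, we deduce admissibility from the interval
property by a short direct computation with classical tools, so that the
Matthes--Truax theorem is not assumed. \emph{Thirdly}, the argument applies as
it stands to functions that are merely non-decreasing, and it uses the risk
function only near the origin.

Section 2 fixes the notation and describes the procedures. Section 3 states
the two lemmas and the admissibility theorems, and Section 4 contains some
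closing comments. The proofs are given in the Appendix.

\section{Preliminaries and the Step-down Procedures}

Let $X\sim N_n(\theta,\Sigma)$, where $\theta\in\R^n$ is unknown and
$\Sigma=(\sigma_{ij})$ is any known positive definite matrix. The hypotheses
are
\begin{equation}\label{problem}
H_{0i}:\theta_i=0\quad\text{against}\quad H_{Ai}:\theta_i\neq0,
\qquad i=1,\dots,n.
\end{equation}

A \emph{history} is an ordered list $J=(j_1,\dots,j_{t-1})$ of distinct
indices, possibly empty. It records the hypotheses rejected before stage $t$.
The indices not in $J$ are called \emph{active}. Let $j$ be active, and let
$B$ be the set of the other active indices. The MRD residual of
\citet{CSX2009} is the linear function
\begin{equation}\label{residual}
U_j^J(x)=\frac{x_j-\Sigma_{jB}\Sigma_{BB}^{-1}x_B}{\sqrt{s}},
\qquad
s=s_j^J=\sigma_{jj}-\Sigma_{jB}\Sigma_{BB}^{-1}\Sigma_{Bj}>0.
\end{equation}
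Here subscripts select sub-vectors and sub-matrices, and the terms involving
$B$ are zero when $B$ is empty.

\subsection{The Procedures}

Suppose we are given real cutoffs $C_1,\dots,C_n$ and a \emph{score}
$S_j^J(x)$ for every history $J$ and every active $j$. The associated
step-down procedure starts from the empty history. From a history $J$ of
length $t-1$ it takes the following step.
\begin{enumerate}
\item If no active score exceeds $C_t$, it stops and accepts all the active
hypotheses.
\item Otherwise it rejects $H_{0k}$, where $k$ is the active index with the
largest score, and passes to the history $(J,k)$. It stops if no active index
remains.
\end{enumerate}
Ties are resolved by a fixed order of priority, say in favor of the smallest
index; see Remark \ref{ties}. We call the procedure \emph{monotone} if
\begin{equation}\label{monotone}
S_j^J(x)=h_j^J\big(|U_j^J(x)|\big)
\quad\text{with each }h_j^J:[0,\infty)\to\R\text{ non-decreasing}.
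\end{equation}
The functions $h_j^J$ may depend on $j$ and $J$ in any way, and need not be
continuous. The MRD method has $h_j^J(v)=v$.

The BSD procedure is defined through a prior under which the $\theta_j$ are
independent, each being $0$ with probability $1-p$ and $N(0,V)$ with
probability $p$, where $0<p<1$ and $V>0$. Its cutoffs all equal some
$\delta>0$, and its scores are the posterior odds
\begin{equation}\label{bsd}
S_j^J(x)=\frac{P(\theta_j\neq0,\ \theta_B=0\mid X_j=x_j,\ X_B=x_B)}
{P(\theta_j=0,\ \theta_B=0\mid X_j=x_j,\ X_B=x_B)}.
\end{equation}

\section{Admissibility Property of the Step-down Procedures}

A multiple testing procedure is a vector $\Phi=(\phi_1,\dots,\phi_n)$ of Borel
functions $\phi_i:\R^n\to[0,1]$, where $\phi_i(x)$ is the probability of
rejecting $H_{0i}$ at $x$. Under the \emph{vector loss}, whose components are
the $0$--$1$ losses of the $n$ problems, its risk has components
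\begin{equation}\label{risk}
R_i(\phi_i,\theta)=
\begin{cases}
E_\theta\,\phi_i(X)&\text{if }\theta_i=0,\\
1-E_\theta\,\phi_i(X)&\text{if }\theta_i\neq0.
\end{cases}
\end{equation}
We call $\Phi$ \emph{admissible} if there is no procedure
$\Psi=(\psi_1,\dots,\psi_n)$ such that
$R_i(\psi_i,\theta)\leq R_i(\phi_i,\theta)$ for all $i$ and $\theta$, with at
least one of these inequalities strict.

\subsection{Connection Between the BSD and MRD Statistics}

We first record that the BSD procedure is of the form \eqref{monotone}. The
formula is Theorem 3.1 of \citet{GC2015}, and we prove it to keep the account
self-contained.

\begin{thm}\label{connection}
With $s$ as in \eqref{residual}, the scores \eqref{bsd} are
\[
S_j^J(x)=\frac{p}{1-p}\sqrt{\frac{s}{s+V}}\,
\exp\left\{\frac{V\,U_j^J(x)^2}{2(s+V)}\right\}.
\]
In particular, the BSD procedure is monotone.
\end{thm}
\begin{proof}
See Appendix.
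\end{proof}

\subsection{Admissibility of Monotone Procedures}

Fix an index $i$, and let $g$ be the $i$-th column of $\Sigma$ divided by
$\sqrt{\sigma_{ii}}$. We say that a test $\phi:\R^n\to\{0,1\}$ of $H_{0i}$ has
the \emph{interval property} if
\[
\{r\in\R:\phi(z+rg)=0\}\quad\text{is an interval for every }z\in\R^n.
\]
An interval means any convex subset of $\R$, so it may be empty, a single
point or unbounded.

As \citet{CSX2009} observed, moving the data in the direction $g$ does not
change the residuals of the other indices while $i$ is active. Hence the
procedure follows one fixed route, the same at all points of the line, until
it stops or rejects $H_{0i}$. To be accepted, $H_{0i}$ must survive each step
of this route, and each step confines $r$ to an interval. This is the idea
behind the first lemma.

\begin{lem}\label{interval}
The test $\phi_i$ induced by a monotone step-down procedure has the interval
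property.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

The second lemma is a local form, for the normal model, of the sufficiency
half of the criterion of \citet{MT1967}. The ideas in its proof are classical.
Conditioning and completeness are used as in the theory of unbiased tests
\citep[Chapter 4]{LR2005}, and the use of a second derivative with a quadratic
multiplier goes back to the locally best unbiased tests of \citet{NP1936}. The
conditioning statistic is the one that also appears in \citet{FL2022}.

\begin{lem}\label{rigid}
Let $\phi$ be a test of $H_{0i}$ with the interval property, and let $\psi$ be
any test, possibly randomized. If $R_i(\psi,\theta)\leq R_i(\phi,\theta)$ for
all $\theta$ in a neighborhood of $0$, then $\psi=\phi$ Lebesgue almost
everywhere.
\end{lem}
\begin{proof}
See Appendix.
\end{proof}

Together the two lemmas give the main results of \citet{GC2015}, the second
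of them with a sharper conclusion.

\begin{thm}\label{mainbsd}
For every positive definite $\Sigma$, the BSD procedure is admissible for the
problem \eqref{problem} under the vector loss.
\end{thm}

\begin{thm}\label{maingeneral}
For every positive definite $\Sigma$, every monotone step-down procedure
$\Phi$ is admissible for the problem \eqref{problem} under the vector loss.
Moreover, if $R_i(\psi_i,\theta)\leq R_i(\phi_i,\theta)$ for all $i$ and all
$\theta$ in a neighborhood of $0$, then $\Psi=\Phi$ almost everywhere.
\end{thm}

\begin{proof}[Proof of Theorems \ref{mainbsd} and \ref{maingeneral}]
Lemmas \ref{interval} and \ref{rigid}, applied to each $i$, give the last
assertion of Theorem \ref{maingeneral}. Procedures that agree almost
everywhere have the same risk at every $\theta$, so $\Phi$ is admissible. By
Theorem \ref{connection} this includes the BSD procedure.
\end{proof}

\begin{remark}\label{ties}
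\citet{GC2015} do not specify a rule for ties. Our proof covers any fixed
order of priority, even one that depends on the history. When the $h_j^J$ are
strictly increasing, as for BSD and MRD, the rule is immaterial. Indeed, let
$i\neq j$ be active. On each line of direction $g$ the score of $j$ is
constant by \eqref{orth}, while the score of $i$ takes each value at most
twice, because $U_i^J(g)=(s_i^J/\sigma_{ii})^{1/2}>0$. So ties form a null set
by Fubini's theorem.

For functions that are merely non-decreasing, one cannot allow ties to be
broken by an arbitrary function of the data. Take $n=2$, constant and equal
scores above $C_1$ at stage 1, and constant scores below $C_2$ at stage 2. Such
a rule could reject $H_{01}$ exactly when $|x_1|<1$, and this test is dominated
by the constant test of the same size.
\end{remark}

\begin{remark}
\citet{GC2015} note that admissibility persists when $(p,V)$ is given a prior.
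This case is also covered. The density of $(X_j,X_B)$ given $\theta_j=0$ and
$\theta_B=0$ does not involve $(p,V)$. So the odds \eqref{bsd} become a
positive mixture of the functions in Theorem \ref{connection}, and are again
increasing in $|U_j^J|$.
\end{remark}

\section{Concluding Remarks}

The admissibility of the BSD and MRD methods rests on two facts about a single
step. Along a line of direction $g$ the competitors of an active index $i$
have constant scores, and the score of $i$ has intervals as its sublevel sets.
The dependence of the scores and conditional variances on earlier rejections,
which the previous proofs have to track, causes no difficulty once the history
is made the variable of the induction.

Our argument treats one coordinate of the risk at a time. It therefore says
nothing about admissibility under the sum of the $n$ losses, a question raised
by \citet{GC2015} and reported as open by \citet{GC2026a}.

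\appendix
\section{Appendix}

We use the completeness of the normal location family in the following form
\citep[Theorem 4.3.1]{LR2005}. \emph{Let $Z$ be a normal vector in a Euclidean
space, with mean $\eta$ and a fixed non-singular covariance. If $M$ is a
bounded Borel function and $E_\eta M(Z)=0$ for all $\eta$ in a non-empty open
set, then $M=0$ almost everywhere.} This is the uniqueness theorem for Laplace
transforms, applied to the product of $M$ and the centered normal density.

\bigskip
\noindent\textbf{Proof of Theorem \ref{connection}}
\begin{proof}
The prior odds of the two events in \eqref{bsd} are $p/(1-p)$. Given the event
in the denominator, $U_j^J(X)$ is $N(0,1)$ and independent of $X_B$. Passing to
the event in the numerator adds an independent $N(0,V)$ variable to $X_j$. This
preserves the law of $X_B$ and the independence, and makes $U_j^J(X)$ an
$N(0,1+V/s)$ variable. The map $(x_j,x_B)\mapsto(U_j^J(x),x_B)$ is a linear
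bijection, so the likelihood ratio is that of $N(0,1+V/s)$ to $N(0,1)$ at
$U_j^J(x)$. Multiplying it by the prior odds gives the formula.
\end{proof}

\medskip
\noindent\textbf{Proof of Lemma \ref{interval}}
\begin{proof}
Fix $z$ and let the data be $z+rg$. Let $J$ be a history in which $i$ is
active, and call the other active indices \emph{rivals}. For a rival $j$ we
have $i\in B$ in \eqref{residual}, so $\Sigma_{BB}^{-1}\Sigma_{Bi}$ is the unit
vector indexed by $i$. The numerator of \eqref{residual} at the $i$-th column
of $\Sigma$ is therefore $\sigma_{ji}-\sigma_{ji}$, that is,
\begin{equation}\label{orth}
U_j^J(g)=0.
\end{equation}
Thus the scores of the rivals do not depend on $r$.

Let $K_J$ be the set of $r$ for which the step from $J$ does not reject
$H_{0i}$. Suppose $r$ lies between two points of $K_J$. Since $|U_i^J(z+rg)|$
is convex in $r$ and $h_i^J$ is non-decreasing, the score of $i$ at $r$ is at
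most its score at one of those points. Lowering this score while the others
stay fixed cannot cause $H_{0i}$ to be rejected, so $r\in K_J$. Hence $K_J$ is
an interval.

Let $I_J$ be the set of $r$ for which the procedure, started from $J$, never
rejects $H_{0i}$. The step from $J$ is the same for all $r\in K_J$: it stops if
no rival's score exceeds the cutoff, and otherwise it rejects the top-ranked
rival $k$. Accordingly,
\begin{equation}\label{recursion}
I_J=K_J\qquad\text{or}\qquad I_J=K_J\cap I_{(J,k)},
\end{equation}
and the first case holds when there are no rivals. By induction on the number
of rivals, every $I_J$ is an interval. Taking $J$ empty proves the lemma.
\end{proof}

\medskip
\noindent\textbf{Proof of Lemma \ref{rigid}}
\begin{proof}
Let $L=\{z\in\R^n:z_i=0\}$. Write $X=Z+Tg$ and $\theta=\eta+ug$, where
$T=X_i/\sqrt{\sigma_{ii}}$, $u=\theta_i/\sqrt{\sigma_{ii}}$ and $Z,\eta\in L$.
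Since $\operatorname{Cov}(X,T)=g$, the variable $T\sim N(u,1)$ is independent
of $Z$, which is normal on $L$ with mean $\eta$ and a fixed non-singular
covariance. (If $n=1$, then $L=\{0\}$ carries the unit mass.) Let $\gamma$ be
the standard normal density, put $f=\psi-\phi$, and define
\[
D_\eta(u)=E_\theta f(X)=E_\eta\!\int f(Z+rg)\,\gamma(r-u)\,dr,
\qquad
M_k(z)=\int r^kf(z+rg)\,\gamma(r)\,dr .
\]
As $|f|\leq1$, the functions $M_0,M_1,M_2$ are bounded, and $D_\eta$ may be
differentiated repeatedly under the integral sign.

By \eqref{risk}, the hypothesis says that $D_\eta(0)\leq0\leq D_\eta(u)$ for
all small $\eta$ and all small $u\neq0$. By continuity, $D_\eta$ has a local
minimum at $0$ with value $0$. Hence, for all small $\eta$,
\begin{equation}\label{moments}
\begin{aligned}
E_\eta M_0(Z)&=D_\eta(0)=0,\\
E_\eta M_1(Z)&=D_\eta'(0)=0,\\
E_\eta M_2(Z)&=D_\eta''(0)+D_\eta(0)\geq0.
\end{aligned}
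\end{equation}
By completeness, $M_0(z)=M_1(z)=0$ for almost every $z\in L$.

Fix such a $z$, and let $I$ be the interval $\{r:\phi(z+rg)=0\}$. Choose a
non-zero polynomial $q$ with $q\leq0$ on $I$ and $q\geq0$ off $I$. Take
$(r-a)(r-b)$ if $I$ has finite endpoints $a\leq b$, take $\pm(r-a)$ if $I$ is a
half-line with endpoint $a$, and take $\pm1$ if $I$ is empty or $\R$. In every
case the coefficient $\alpha$ of $r^2$ is non-negative. Since $0\leq\psi\leq1$,
we have $f(z+rg)\geq0$ on $I$ and $f(z+rg)\leq0$ off $I$. Therefore
\[
\alpha M_2(z)=\int q(r)f(z+rg)\,\gamma(r)\,dr
=-\int\big|q(r)f(z+rg)\big|\,\gamma(r)\,dr .
\]
So either $f(z+rg)=0$ for almost every $r$, in which case $M_2(z)=0$, or the
right side is negative, in which case $M_2(z)<0$. As $E_0M_2(Z)\geq0$ by
\eqref{moments}, the second alternative holds only for a null set of $z$. By
Fubini's theorem, $f=0$ almost everywhere.
\end{proof}

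\end{document}
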